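# Exhaustive dominance pruning for discrete Nash equilibrium problems is EXPTIME-complete in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-prune methods for discrete Nash equilibrium problems discard strategies which a player would never choose. We study the cost of doing so exhaustively. Our lower bounds hold for two or three players with at most 36 integer variables each, box constraints, a common strictly convex quadratic objective function and binary encoded data. In this class an equilibrium can be computed in polynomial time. Nevertheless, it is EXPTIME-complete to decide whether the iterated removal of strictly dominated strategies leaves a single point. Hence no polynomial algorithm for this task exists, regardless of whether P equals NP. It is even EXPTIME-hard to distinguish games which need no branching from games which need $2^{L^\varepsilon}$ branchings, where $L$ is the input length and $\varepsilon>0$ is a constant. Here one may branch on any hyperplane in one player's variables and prune every strategy which is no best response to the rivals' remaining strategies (for two players, to their convex hull). In contrast, for quadratic games with bounded polyhedral strategy sets in fixed dimension, the outcome of exhaustive pruning by unit steps is computable in polynomial time.

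**Keywords** Nash equilibrium problem · Discrete game · Branch and prune · Iterated dominance · Fixed dimension

## 1 Introduction

In a Nash equilibrium [17], every player's decision is optimal given the decisions of her rivals. If the decisions are integer vectors, one obtains a system of coupled integer programs, known as a discrete Nash equilibrium problem (NEP) or integer programming game [4, 14]. In general, deciding its solvability is $\Sigma_2^p$-complete [5].

Since the bounding step of integer optimization has no obvious counterpart for NEPs, Sagratella [22] replaced it by a pruning step which removes strategies that cannot occur in an equilibrium. Schwarze and Stein [23] extended this step from boxes to convexly described strategy sets. Their criterion detects that changing one variable by one unit is profitable, whatever the rivals do. On the test instances which they solved, it removes more than 90% of the feasible points on average, but none of their instances with eight or more variables was finished within an hour. The natural remedy is to allow arbitrary deviations, to repeat the test until nothing changes, and to branch on better hyperplanes. In integer optimization, suitable hyperplanes lead to polynomial algorithms in every fixed dimension [12, 15].

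We show that for NEPs this program fails, already when all players minimize the same strictly convex quadratic function over boxes of dimension at most 36. Deciding whether exhaustive dominance pruning leaves a single point is EXPTIME-complete for two players. For three players, the same holds for the strongest criterion which can be derived from one player's optimality. Moreover, on the constructed games either pruning succeeds without branching, or exponentially many branchings in the players' own variables are needed. These games have a unique equilibrium, which one convex integer program finds in polynomial time. Iterated dominance and rationalizability [2, 21] are therefore provably harder to compute here than a Nash equilibrium. On the positive side, exhaustive pruning by the unit steps of [23] can be evaluated in polynomial time for quadratic games in fixed dimension.

For games given by payoff tables, iterated strict dominance is polynomial, and several variants of iterated dominance are P-complete [13, 20]. Since succinct encodings tend to raise complexity exponentially [19], EXPTIME-hardness is to be expected for payoffs given by arbitrary circuits. Our instances, however, consist of a constant number of integers and are convex. In fixed dimension, all equilibria can be encoded in polynomial time for certain piecewise linear payoffs [14], and the hardness results [16, 18] for integer problems with few variables concern NP and the polynomial hierarchy. Fixed points of integer bound propagation lead to NP-complete problems [3], and lower bounds for branch-and-bound trees go back to [11]. We are not aware of an earlier EXPTIME-hardness result for discrete NEPs in fixed dimension. The arithmetic tool in our proof is due to Manders and Adleman [16].

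Section 2 defines the pruning criteria and trees. The main theorem is proved in Sect. 3. In Sect. 4 we derive its algorithmic consequences and the polynomial algorithm for unit steps, and Sect. 5 contains final remarks.

## 2 Problem description and preliminary results

We consider the problem class of the experiments in [23]. Player $\nu=1,\dots,N$ minimizes

$$\theta_\nu(x^\nu,x^{-\nu})=\tfrac12 (x^\nu)^\top Q^\nu x^\nu+(C^\nu x^{-\nu}+d^\nu)^\top x^\nu$$

over the non-empty set $X_\nu=\{x^\nu\in\mathbb Z^{n_\nu}\mid B^\nu x^\nu\le b^\nu\}$. The vector $x^{-\nu}$ collects the rivals' variables, $Q^\nu$ is symmetric, and the constraints include lower and upper bounds on all variables. The data are integers of total binary length $L$. We put $n=\sum_\nu n_\nu$, $\Omega=X_1\times\dots\times X_N$ and $[m]=\{0,\dots,m-1\}$.

A minimal point of $\theta_\nu(\cdot,x^{-\nu})$ on $X_\nu$ is a *best response* to $x^{-\nu}$. A point $x\in\Omega$ is a *Nash equilibrium* if each $x^\nu$ is a best response to $x^{-\nu}$. We speak of a *convex potential game* if all constraints are bounds and there is a strictly convex quadratic function $p$ such that $\theta_\nu-p$ does not depend on $x^\nu$, for each $\nu$. Then all players may be assumed to minimize $p$.

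A *region* is a non-empty product set $S=S_1\times\dots\times S_N\subseteq\Omega$. The product of its factors other than $S_\nu$ is denoted by $S_{-\nu}$.

**Definition 2.1** In a region $S$, a strategy $x^\nu\in S_\nu$ may be *pruned* by criterion

- **(C1)** if some $y^\nu=x^\nu\pm e_i\in X_\nu$ satisfies $\theta_\nu(y^\nu,x^{-\nu})<\theta_\nu(x^\nu,x^{-\nu})$ for all $x^{-\nu}\in S_{-\nu}$,
- **(C2)** if some arbitrary $y^\nu\in X_\nu$ has this property,
- **(C3)** if $x^\nu$ is not a best response to any point of $\operatorname{conv}S_{-\nu}$,
- **(C4)** if $x^\nu$ is not a best response to any point of $S_{-\nu}$.

The region is *(Ck)-stable* if (Ck) applies to none of its strategies.

As $\theta_\nu$ is affine in $x^{-\nu}$, each criterion implies the next one. The conditions in [23, Theorem 3.2] are sufficient for (C1), and (C2) is strict dominance. Criterion (C4) is the strongest conclusion which can be drawn from player $\nu$'s optimality alone. Criterion (C3) plays the same role if the rivals' sets enter only through convex relaxations.

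**Proposition 2.2** *Let $k\in\{1,2,3,4\}$.*

*(i) If $S'\subseteq S$ are regions and $S'$ is (Ck)-stable, then (Ck) prunes no strategy of $S'$ in $S$.*

*(ii) Exhaustive pruning of $\Omega$ by (Ck), in any order, ends in the largest (Ck)-stable region $\Omega^{(k)}$. We have $\Omega^{(1)}\supseteq\dots\supseteq\Omega^{(4)}$, and $\Omega^{(4)}$ contains all Nash equilibria.*

*Proof* A criterion which applies for $S_{-\nu}$ also applies for its subsets, which shows (i). Next, start with $\Omega$ and repeatedly replace every $S_\nu$ by the set of all best responses to points of $S_{-\nu}$. This decreasing sequence of regions ends in a region which is stable for all four criteria. By (i), pruning thus never empties a factor, and it ends in a stable region which contains all stable regions. The inclusions follow from the implications between the criteria. Finally, an equilibrium forms a (C4)-stable region with one point. □

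In game-theoretic terms, $\Omega^{(2)}$ is the outcome of iterated strict dominance, while $\Omega^{(3)}$ and $\Omega^{(4)}$ consist of the rationalizable and the point-rationalizable strategies, respectively [2, 21].

**Example 2.3** Let $X_1=X_2=\{0,\dots,m\}$, $\theta_1=(x^1)^2-2x^1x^2+2x^1$ and $\theta_2=(x^2)^2-2x^1x^2$. The best responses are $\max\{x^2-1,0\}$ and $x^1$. All four criteria end in $\{(0,0)\}$, but each round of pruning lowers the upper bounds by at most one. The number of rounds is thus exponential in $L$. The question is whether the final region can be found without performing the rounds.

**Definition 2.4** A *branch-and-prune tree* is a finite binary tree whose root receives $\Omega$. At each node, any number of pruning steps is applied to the received set. If at most one point remains, the node is a leaf. Otherwise a *branching* takes place: one chooses a player $\nu$ and an affine function $\alpha$ on $\mathbb R^{n_\nu}$, and the two children receive the points with $\alpha(x^\nu)\le0$ and $\alpha(x^\nu)>0$, respectively.

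The methods in [22, 23] generate such trees. Indeed, their branching on fractional variables, their removal of a tested point, and the split disjunctions of [23] are all composed of branchings of this kind.

## 3 Theoretical foundation

Recall that EXPTIME is the class of languages whose words $\sigma$ can be recognized in time $2^{\operatorname{poly}(|\sigma|)}$. This section is devoted to the following result.

**Theorem 3.1** *Let $N\in\{2,3\}$ and let $\mathcal L$ be a language in EXPTIME. There is a polynomial algorithm which maps each word $\sigma$ to a convex potential game with $N$ players and at most 36 variables per player such that the following statements hold:*

*(i) The game has exactly one Nash equilibrium $x^*$.*

*(ii) If $\sigma\notin\mathcal L$, then $\Omega^{(2)}=\{x^*\}$.*

*(iii) If $\sigma\in\mathcal L$, then every branch-and-prune tree has at least $2^{|\sigma|}$ branchings. The tree may use (C1)–(C3) for $N=2$, and (C1)–(C4) for $N=3$.*

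The idea is to let certain strategies assert one step of a computation. Such a strategy is dominated unless the step is correct and the rivals can still assert its two premises. A single quadratic equation checks correctness. Strict convexity would ordinarily favor a few of these strategies over all others, and a steering term overcomes this. Finally, many copies of the computation are placed along a moment curve, so that a hyperplane cuts only a few of them.

All functions in the construction take integer values on a finite domain. By $\operatorname{osc}f$ we denote an integer with $\operatorname{osc}f\ge\max f-\min f+1$. Such an integer of polynomial length is obtained from the coefficients of $f$ and the bounds on the variables.

### 3.1 Three auxiliary results

Given a relation $E\subseteq[2^\ell]^2$, we call a non-empty set $Z\subseteq[2^\ell]$ *self-supporting* if for every $u\in Z$ there is some $v$ with $(u,v)\in E$ and $v,v+1\in Z$. The next two lemmas adapt results from [6] and [16]. They are proved in Appendices A and B.

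**Lemma 3.2** *For $\mathcal L$ in EXPTIME, one can compute from $\sigma$ in polynomial time a Boolean circuit for a relation $E\subseteq[2^\ell]^2$ which has a self-supporting set if and only if $\sigma\in\mathcal L$.*

**Lemma 3.3** *Let $\beta\ge8$ and $\Lambda\ge2$ be powers of two, given in binary, and let $F\subseteq[\beta]^4$ be given by a Boolean circuit. In polynomial time one can compute a box $\Gamma=[m_1]\times\dots\times[m_6]$, affine functions $h,\bar h$ on $\mathbb R^6$ with integer coefficients, and a number $D>0$, such that with $q:=h^2-\bar h$ the following statements hold:*

*(i) The projection of $\{w\in\Gamma\mid q(w)=0\}$ to the first four coordinates is $F$.*

*(ii) For each $f\in[\Lambda]$, every element of $F$ has a preimage $w$ in this set with $|h(w)/D-f|\le1/\Lambda$.*

*(iii) The map $w\mapsto(w_1,\dots,w_4,h(w),\bar h(w))$ is an affine bijection of $\mathbb R^6$.*

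The third lemma provides the steering term. Put $r=4$ for $N=2$ and $r=2$ for $N=3$. Given integers $M>T\ge2$, let player $\nu$ control $s^\nu\in[M]^r$ and $t^\nu\in[T]$. For an offset $\omega\in[M-T]^4$ define

$$\begin{aligned}&A_1=\omega+\{0,e_1,e_2\},\quad A_2=\omega+\{0,e_3,e_4\}&&\text{for }N=2,\\ &A_\nu=(\omega_\nu,\omega_{\nu-1})+[T]^2&&\text{for }N=3.\end{aligned}\tag{1}$$

For $N=3$, player indices are always read modulo 3 in $\{1,2,3\}$.

**Lemma 3.4** *From $M$ and $T$ one can compute in polynomial time a convex quadratic function $G$ of all $(s^\nu,t^\nu)$, with integer coefficients, which has the following property. For all $\omega$, $\nu$ and $(s,t)\in A_\nu\times[T]$ there is a random choice of the vectors $s^\mu\in A_\mu$, $\mu\neq\nu$, such that, for any fixed values $t^\mu\in[T]$, $\mu\ne\nu$, replacing $(s^\nu,t^\nu)=(s,t)$ by any other element of $[M]^r\times[T]$ increases the expected value of $G$ by at least one. For $N=3$ the choice is deterministic.*

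*Proof* Firstly, let $N=3$ and write $s^\nu=(a^\nu,c^\nu)$. Put

$$G_1=\sum_\mu(a^\mu-c^{\mu+1})^2,\qquad G_2=\sum_\mu(t^\mu-a^{\mu+1}+c^{\mu+2})^2,$$

and $G=(\operatorname{osc}G_2)\,G_1+G_2$. For $s=(a,c)$ choose $s^{\nu+1}=(\omega_{\nu+1}+t,\,a)\in A_{\nu+1}$ and $s^{\nu+2}=(c,\,\omega_{\nu+1})\in A_{\nu+2}$. Both summands of $G_1$ which contain $s^\nu$ vanish. Hence a change of $s$ increases $G_1$, and thus $G$, by at least one. If only $t$ changes to $\tilde t$, then $G$ increases by $(\tilde t-t)^2$.

Secondly, let $N=2$ and abbreviate

$$a^1=s^1_1-s^2_1,\quad c^1=s^1_2-s^2_2,\quad a^2=s^2_3-s^1_3,\quad c^2=s^2_4-s^1_4,\quad k^\mu=a^\mu+2c^\mu.$$

Define

$$G_1=\sum_\mu\big(a^\mu(a^\mu-1)+c^\mu(c^\mu-1)\big),\quad G_2=(k^1-k^2)^2,\quad G_3=\sum_\mu\big(t^\mu+T-16\,T a^{3-\mu}\big)^2,$$

as well as $G'=8(\operatorname{osc}G_3)\,G_2+G_3$ and $G=8(\operatorname{osc}G')\,G_1+G'$.

By symmetry we may take $\nu=1$. The vector $s\in A_1$ determines $k^1=k\in\{0,1,2\}$, independently of $s^2\in A_2$. Let $s^2$ equal $\omega+e_3$ with probability $\pi=(T+t)/(16T)\in[1/16,1/8)$, let it equal $\omega+e_4$ with probability $\pi'=1/16+3k/8$, and let it equal $\omega$ otherwise. Then $a^2$ and $c^2$ are binary random variables with means $\pi,\pi'\in[1/16,13/16]$. Moreover, $G_1=0$, and $\mathbb E k^2=\pi+2\pi'$ has distance at most $5/16$ from $k$. There are three kinds of deviations.

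- The new vector $s^1$ is not in $\omega+\{0,e_1,e_2,e_1+e_2\}$. All four products in $G_1$ are non-negative on the integers. If $a^1$ or $c^1$ leaves $\{0,1\}$, its product is at least 2. If $s^1_3$ changes by $i\ne0$, the product of $a^2$ has expected value $i(i+1-2\pi)\ge1/8$, and likewise for $s^1_4$ with $\pi'$. So $\mathbb EG_1$ increases by at least $1/8$.
- The new vector $s^1$ lies in this set, but differs from $s$. Then $G_1$ and the distribution of $k^2$ are unchanged, while $k^1$ becomes a different integer. So $\mathbb EG_2$ increases by at least $(11/16)^2-(5/16)^2=3/8$.
- Only $t$ changes to $\tilde t$. Since $t+T-16T\pi=0$, the value $\mathbb EG_3$ increases by $(\tilde t-t)^2$, and $G_1,G_2$ are unchanged.

By the choice of the weights, $\mathbb EG$ increases by at least one in each case. □

### 3.2 An auxiliary game

Fix $\sigma$ and the relation $E$ from Lemma 3.2. Put $R=14\cdot2^{|\sigma|}$, let $\Lambda$ be the least power of two with $\Lambda\ge50(R+1)^{19}$, and put $W=2^\ell\Lambda$. Let $\beta$ be the least power of two above $W^2(R^5+1)^2$. The set

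$$F=\{(u,U,v_1,v_2)\in[\beta]^4\mid U=u^2,\ (u\bmod W,\ v_1\bmod W)\in E,\ v_2\equiv v_1+1\ (\mathrm{mod}\ W)\}$$

has a circuit which is computable in polynomial time. Lemma 3.3 yields $\Gamma,h,\bar h,q$ and $D$. We denote the first four entries of $w\in\Gamma$ by $u,U,v_1,v_2$. Let $T=|\Gamma|$, and let $t:\Gamma\to[T]$ be the linear bijection given by mixed radix representation. With $M=T\Lambda(R^{14}+1)$, Lemma 3.4 yields $G$, in which we substitute $t^\nu=t(w^\nu)$.

In the auxiliary game, a strategy is a pair $(j,g)$ of a *mode* $j\in\{0,1,2\}$ and a vector $g=(w,s)\in\Gamma\times[M]^r$. It is *active* for $j=0$ and *passive* otherwise. For $j=1,2$, let $\nu[j]$ be the rival of $\nu$ if $N=2$, and player $\nu+j$ if $N=3$. For two vectors $g,g'$ and $j=1,2$ define

$$\psi_j(g,g')=3-4\,(U'-2u'v_j+v_j^2),\qquad \varphi_j(g,g')=(-1)^j\gamma\, q(w)+\psi_j(g,g'),$$

where primes mark entries of $g'$ and the integer $\gamma$ exceeds all values of $|\psi_1|$ and $|\psi_2|$. Since $q(w')=0$ implies $U'=(u')^2$, we have

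$$\varphi_j(g,g')=3-4(u'-v_j)^2\quad\text{whenever } q(w)=q(w')=0.\tag{2}$$

For a passive strategy put $\rho=j-1+\mathbf 1^\top g$, and let $\rho_{\max}$ be its largest value. We have $\rho\ge0$, with equality only for the strategy $(1,0)$. Let $x^*$ be the point at which every player chooses $(1,0)$.

All players minimize the function $p$ given by

$$p_0=\kappa\sum_\nu\|g^\nu\|^2+\sum_{\nu\text{ passive}}\varphi_{j^\nu}\big(g^\nu,g^{\nu[j^\nu]}\big),\qquad p_1=p_0+K_1G,$$

$$p=p_1+\sum_{\nu<\mu\text{ both passive}}\big(K_2(\rho^\nu+\rho^\mu)-K_3\big).$$

The positive integer $\kappa$ depends only on $\varphi_1,\varphi_2$ and $N$, and it will be fixed in Sect. 3.4. The remaining weights are $K_1=\operatorname{osc}p_0$, $K_2=\operatorname{osc}p_1$ and $K_3=K_2(2\rho_{\max}+1)$.

Suppose that player $\nu$ switches from $(0,g)$ to $(j,g)$ with $j\neq0$. Then $p_1$ changes by $\varphi_j(g,g^{\nu[j]})<K_2$, and each passive rival adds a summand of at most $-K_2$ to $p$. Therefore

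$$\text{the change of }p\ \begin{cases}\text{equals }\varphi_j(g,g^{\nu[j]})&\text{if all rivals are active,}\\ \text{is negative}&\text{otherwise.}\end{cases}\tag{3}$$

### 3.3 Stable regions of the auxiliary game

Regions and criterion (C2) are defined for the auxiliary game as in Sect. 2.

**Lemma 3.5** *Let $S\ne\{x^*\}$ be a (C2)-stable region of the auxiliary game. Then $\sigma\in\mathcal L$, and $S$ has more than one point.*

*Proof* Assume that all strategies in $S$ are passive. If a player replaces a passive strategy other than $(1,0)$ by $(1,0)$, the last sum in $p$ decreases by at least $K_2$, while $p_1$ changes by less than $K_2$. Stability would thus force $S=\{x^*\}$. Hence some factor of $S$ contains an active strategy.

Let $(0,g)\in S_\nu$ be any active strategy. If $q(w)\neq0$, then for one index $j$ the function $\varphi_j(g,\cdot)$ is negative everywhere. By (3), the strategy $(j,g)$ would dominate $(0,g)$. So all active strategies in $S$ satisfy $q(w)=0$, and hence $(u,U,v_1,v_2)\in F$.

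Moreover, for each $j=1,2$ there is a point of $S_{-\nu}$ at which the switch from $(0,g)$ to $(j,g)$ is not profitable. By (3), all rivals are active at this point, and (2) yields

$$u^{\nu[j]}=v_j.\tag{4}$$

Let $Z$ consist of the residues $u\bmod W$ of all active strategies in all factors of $S$. For $(0,g)$ as above put $v=v_1\bmod W$. The definition of $F$ and $W>2^\ell$ give $(u\bmod W,v)\in E$ and $v_2\bmod W=v+1$. By (4), both $v$ and $v+1$ lie in $Z$. Thus $Z$ is self-supporting, and $\sigma\in\mathcal L$.

Finally, assume that $S$ is a single point. Then all players are active, and (4) gives $u^{\nu[2]}\equiv u^{\nu[1]}+1\pmod W$ for all $\nu$. Summation over $\nu$ yields $N\equiv0\pmod W$, which contradicts $W>3$. □

Now let $\sigma\in\mathcal L$. Fix a self-supporting set $Z$, and for each $z\in Z$ fix $v(z)$ with $(z,v(z))\in E$ and $v(z),v(z)+1\in Z$. For $\lambda\in\{1,\dots,R\}$ and each player $\nu$, Lemma 3.3 provides a zero $w_\nu(z,\lambda)\in\Gamma$ of $q$ with

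$$u=z+W\lambda^{2\nu-1},\quad U=u^2,\quad v_j=v(z)+j-1+W\lambda^{2\nu[j]-1},\quad |h/D-\lambda^4|\le1/\Lambda.\tag{5}$$

Let $A_\nu(\lambda)$ be the sets (1) for the offset $\omega_i=T\Lambda\lambda^{10+i}$, $i=1,\dots,4$. We define the region $S(\lambda)$ by

$$S_\nu(\lambda)=\{(0,(w_\nu(z,\lambda),s))\mid z\in Z,\ s\in A_\nu(\lambda)\}.$$

It has more than one point because $|Z|\ge2$.

**Lemma 3.6** *Each strategy in $S_\nu(\lambda)$ is the unique minimizer of the expected value of $p$ against some random point of $S_{-\nu}(\lambda)$. For $N=3$ this point is deterministic.*

*Proof* Let the strategy be $(0,g)$ with $g=(w,s)$ and $w=w_\nu(z,\lambda)$. Choose the rivals' vectors $s^\mu$ according to Lemma 3.4 for $(s,t(w))$. For $N=3$, player $\nu[j]$ uses $w_{\nu[j]}(v(z)+j-1,\lambda)$, $j=1,2$. For $N=2$, the rival uses each of these two vectors with probability $1/2$, independently of her vector $s^\mu$.

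All rivals are active, so $p=p_1$ holds for every choice of player $\nu$. Any deviation which changes $g$ also changes $(s,t(w))$. It increases $K_1\mathbb EG$ by at least $K_1$, which outweighs the change of $p_0$. It remains to consider a switch to $(j,g)$. For $N=3$ it increases $p$ by 3, in view of (2), (3) and (5). For $N=2$ we have $v_2=v_1+1$, and the expected increase is $\frac12\cdot3+\frac12\cdot(-1)=1$. □

An affine function *separates* a set if it takes both a positive and a non-positive value on it.

**Lemma 3.7** *For each $\nu$, an affine function of $g$ separates at most 14 of the sets $S_\nu(1),\dots,S_\nu(R)$.*

*Proof* By Lemma 3.3(iii), the quantities

$$\frac uW,\quad \frac U{W^2},\quad \frac{v_1}W,\quad \frac{v_2}W,\quad \frac hD,\quad \frac{\bar h}{D^2},\quad \frac{s_1}{T\Lambda},\ \dots,\ \frac{s_r}{T\Lambda}$$

are affine coordinates for $g$. For $N=2$ we omit $v_2/W$, since $v_2=v_1+1$ on all sets in question. On $S_\nu(\lambda)$ we have $U=u^2$ and $\bar h=h^2$. By (1) and (5), the $i$-th coordinate thus differs by at most $\delta=3R^5/\Lambda$ from a monomial $\lambda^{k_i}$. The exponents are

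$$2\nu-1,\quad 4\nu-2,\quad 2\nu[1]-1,\quad 2\nu[2]-1,\quad 4,\quad 8,$$

followed by $r$ different numbers from $\{11,\dots,14\}$. After the omission, they are pairwise different and positive.

Write the affine function in these coordinates, with constant term $\alpha_0$ and coefficients $\alpha_i$. A constant function separates nothing, so we may scale to $\sum_{i\ge1}|\alpha_i|=1$. If it separates $S_\nu(\lambda)$, the polynomial $f(\lambda)=\alpha_0+\sum_{i\ge1}\alpha_i\lambda^{k_i}$ of degree at most 14 satisfies $|f(\lambda)|\le\delta$.

Assume that this happens for 15 integers in $\{1,\dots,R\}$. The absolute values of the coefficients of each corresponding Lagrange basis polynomial sum to at most $(R+1)^{14}$. Interpolation then gives the contradiction $1\le15(R+1)^{14}\delta<1$. □

### 3.4 Realization as a convex potential game

It remains to express $p$ by a strictly convex quadratic function on boxes. We use a disjunctive formulation [1] and the convexification of binary variables from [9].

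For each $j\in\{0,1,2\}$, a player controls $\xi_j\in\{0,1\}$, a vector $g_j\in\Gamma\times[M]^r$ and a slack variable $\zeta_j\in\{0,\dots,\bar M\}$, where $\bar M$ is the largest value of $\mathbf 1^\top g$. These are $3(r+8)$ variables, that is, 36 for $N=2$ and 30 for $N=3$. We call her strategy *regular* if

$$\xi_0+\xi_1+\xi_2=1,\qquad \mathbf 1^\top g_j+\zeta_j=\bar M\xi_j\quad(j=0,1,2).\tag{6}$$

Regular strategies correspond bijectively to pairs $(j,g)$, via $\xi_j=1$ and $g_j=g$, with all variables of the other two modes equal to zero.

For each player put $\bar g=g_0+g_1+g_2$, $\eta=\xi_1+\xi_2$ and $\bar\rho=\xi_2+\mathbf 1^\top(g_1+g_2)$. If all strategies are regular, $p$ coincides with

$$\begin{aligned}\tilde p={}&\kappa\sum_\nu\sum_{j=0}^2\|g_j^\nu\|^2+\sum_\nu\sum_{j=1}^2\varphi_j\big(g_j^\nu,\bar g^{\nu[j]}\big)-\sum_\nu\sum_{j=1}^2(1-\xi_j^\nu)\,\varphi_j\big(0,\bar g^{\nu[j]}\big)\\&+K_1G(\bar g^1,\dots,\bar g^N)+\sum_{\nu<\mu}\big(K_2(\bar\rho^\nu\eta^\mu+\eta^\nu\bar\rho^\mu)-K_3\eta^\nu\eta^\mu\big).\end{aligned}$$

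This is a quadratic polynomial, because $\varphi_j(0,\cdot)$ is affine. We now fix $\kappa$ as one plus the sum of the absolute values of the coefficients of the second double sum.

Let $\mathbf g$ and $\boldsymbol\xi$ collect all $g_j^\nu$ and all $\xi_j^\nu$. The function $G$ is convex, and every quadratic monomial in the third double sum and in the last sum contains an entry of $\boldsymbol\xi$. Hence the homogeneous quadratic part of $\tilde p$ is at least

$$\|\mathbf g\|^2-\chi\|\mathbf g\|\|\boldsymbol\xi\|-\chi\|\boldsymbol\xi\|^2,$$

where $\chi$ is the sum of the absolute values of all coefficients of $\tilde p$. Let $P_\nu$ be the sum of the squared residuals of player $\nu$'s equations (6), and define

$$\hat p=\tilde p+(\chi^2+\chi)\sum_{\nu,j}\xi_j^\nu(\xi_j^\nu-1)+(\operatorname{osc}\tilde p)\sum_\nu P_\nu,$$

where $\operatorname{osc}\tilde p$ refers to all integer points of the boxes. The quadratic part of the first two terms is positive definite in $(\mathbf g,\boldsymbol\xi)$. That of the last term is positive semidefinite, and it is positive on non-zero directions which involve only slack variables. So $\hat p$ is strictly convex and defines a convex potential game. All its data are integers which are computable in polynomial time.

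The second term of $\hat p$ vanishes on $\Omega$. Thus $\hat p=p$ holds if all strategies are regular. By the weight of the last term, every regular strategy is strictly better than every irregular one, against all strategies of the rivals.

*Proof of Theorem 3.1* By the last two observations, every (C2)-stable region of the game consists of regular strategies and is a (C2)-stable region of the auxiliary game.

A minimal point of $\hat p$ on $\Omega$ is an equilibrium. Every equilibrium forms a (C2)-stable region with one point, so it equals $x^*$ by Lemma 3.5. This proves (i). Applying Lemma 3.5 to $\Omega^{(2)}$ proves (ii).

For (iii), note that the difference of the values of $\hat p$ at two strategies of player $\nu$ is affine in $x^{-\nu}$. Its expected value against a random point of $S_{-\nu}(\lambda)$ therefore equals its value at the mean, which lies in $\operatorname{conv}S_{-\nu}(\lambda)$. By Lemma 3.6, each $S(\lambda)$ is thus (C3)-stable, and it is (C4)-stable for $N=3$.

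Consider a tree as in (iii), and follow $S(\lambda)$ from the root. By Proposition 2.2(i), it stays intact under pruning. It is also passed intact to one child, unless the branching function separates the factor $S_\nu(\lambda)$ of the branching player. As it has more than one point, it cannot reach a leaf intact. Hence every $S(\lambda)$ is separated at some branching. On active regular strategies, $x^\nu$ is an affine function of $g$, so Lemma 3.7 applies to every branching function. Consequently there are at least $R/14=2^{|\sigma|}$ branchings. □

**Remark 3.8** For (C4) the third player is necessary. Consider a two-player potential game with a unique equilibrium $x^*$, which is then the unique minimal point of the potential. Every strategy $y_0$ in $\Omega^{(4)}$ starts a sequence $y_0,y_1,\dots$ of alternating players' strategies in which $y_k$ is a best response to $y_{k+1}$. The potential values of the pairs $(y_k,y_{k+1})$ are non-decreasing, so two consecutive values agree. The later of these two pairs is an equilibrium and equals $x^*$. The only best response to a component of $x^*$ is the other component, so $y_0$ belongs to $x^*$. Hence $\Omega^{(4)}=\{x^*\}$.

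## 4 Algorithmic application

### 4.1 Limits of branching and pruning

For fixed $n$, an equilibrium of a convex potential game can be computed in polynomial time by minimizing the potential [12]. Theorem 3.1 shows that pruning behaves differently.

**Corollary 4.1** *Let $N=2$ and $k\in\{2,3\}$, or $N=3$ and $k\in\{2,3,4\}$. There is some $\varepsilon>0$ such that the following statements hold for convex potential games with $N$ players and at most 36 variables per player:*

*(i) Deciding whether $\Omega^{(k)}$ is a single point is EXPTIME-complete.*

*(ii) No deterministic algorithm decides this in time $O(2^{L^\varepsilon})$.*

*(iii) For infinitely many of these games, every branch-and-prune tree with criterion (Ck) has at least $2^{L^\varepsilon}$ branchings. It is EXPTIME-hard to distinguish such games from those which need no branching.*

*All lower bounds persist for games with a unique Nash equilibrium.*

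*Proof* We have $|\Omega|\le2^{O(L)}$. Each pruning test can be carried out by enumeration or, for (C3), by a linear program of size $2^{O(L)}$. Thus $\Omega^{(k)}$ is computable in exponential time. In Theorem 3.1, the region $\Omega^{(k)}$ is a single point exactly for $\sigma\notin\mathcal L$, since a single point yields a tree without branching. As EXPTIME is closed under complementation, (i) follows.

For a fixed language $\mathcal L$ there is a constant $c$ with $L\le|\sigma|^c$ for $|\sigma|\ge2$. By the time hierarchy theorem [10], some language in EXPTIME cannot be decided in time $O(2^{|\sigma|})$. This gives (ii) for $\varepsilon\le1/c$. For (iii), apply Theorem 3.1 to an EXPTIME-complete language and decrease $\varepsilon$ if necessary. □

On box-constrained games, one iteration of [23, Algorithm 1] with its pruning procedure amounts to at most $2n$ branchings. Statement (iii) therefore bounds its number of iterations from below. The bound on the branchings remains valid if that procedure is replaced by any of the admitted criteria, applied exhaustively and free of charge, and if the hyperplanes are chosen optimally.

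### 4.2 Exhaustive pruning by unit steps

Example 2.3 shows that (C1) can also take exponentially many rounds. Its final region can nevertheless be found directly, and no convexity of the objective functions is required. For a step $z\in\{\pm e_1,\dots,\pm e_{n_\nu}\}$ of player $\nu$ we have

$$\theta_\nu(x^\nu+z,x^{-\nu})-\theta_\nu(x^\nu,x^{-\nu})=\Delta_{\nu,z}(x^\nu)+z^\top C^\nu x^{-\nu}$$

with the affine function $\Delta_{\nu,z}(x^\nu)=z^\top(Q^\nu x^\nu+d^\nu)+\frac12z^\top Q^\nu z$. Given numbers $m_{\nu,z}$, consider the condition

$$x^\nu+z\notin X_\nu\quad\text{or}\quad\Delta_{\nu,z}(x^\nu)+m_{\nu,z}\ge0,\qquad\text{for each step }z.\tag{7}$$

**Theorem 4.2** *For fixed $n$ and any game from Sect. 2, one can compute in polynomial time $2n$ numbers $m_{\nu,z}$ such that the $\nu$-th factor of $\Omega^{(1)}$ is $\{x^\nu\in X_\nu\mid x^\nu\text{ satisfies (7)}\}$ for all $\nu$.*

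*Proof* For a region $S$ let $m_{\nu,z}(S)$ be the maximal value of $z^\top C^\nu x^{-\nu}$ on $S_{-\nu}$. Criterion (C1) fails to prune $x^\nu$ in $S$ if and only if (7) holds with these numbers. Put $m_{\nu,z}=m_{\nu,z}(\Omega^{(1)})$. All strategies of $\Omega^{(1)}$ satisfy (7) by stability. Conversely, adding a strategy with (7) to $\Omega^{(1)}$ preserves stability, so by maximality this strategy is already present.

To compute the numbers we use small certificates of stability, an idea known from bound propagation [3]. A *certificate* is a family of $2n$ points $y(\nu,z)\in\Omega$, one for each player and step, such that every player's strategy in each of these points satisfies (7), with $m_{\nu,z}$ replaced by $z^\top C^\nu y(\nu,z)^{-\nu}$.

The smallest region containing a certificate is (C1)-stable and hence lies in $\Omega^{(1)}$. So every certificate satisfies $z^\top C^\nu y(\nu,z)^{-\nu}\le m_{\nu,z}$. Choosing each $y(\nu,z)$ as a maximal point of $z^\top C^\nu x^{-\nu}$ on $\Omega^{(1)}$ gives a certificate with equality throughout. Thus $m_{\nu,z}$ is the maximal value of a linear function over all certificates.

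Certificates are described by $2n^2$ integer variables, linear constraints and $4n^2$ disjunctions. Each disjunction consists of $O(L)$ linear inequalities, since $x^\nu+z\notin X_\nu$ means that some constraint is violated by at least one. Selecting one inequality from each disjunction leads to polynomially many integer linear programs in fixed dimension. Lenstra's algorithm [15] solves each of them in polynomial time. □

## 5 Conclusion

For quadratic games in fixed dimension, the outcome of exhaustive pruning by unit steps is computable in polynomial time. With arbitrary deviations, deciding whether one point remains is EXPTIME-complete, even for two-player convex potential games. Branching on hyperplanes in the players' own variables does not lead to trees of polynomial size for these games.

These are worst-case results, and they depend on binary encoded bounds and coefficients. They do not contradict the pruning rates observed in [23] for small boxes. The bound on tree sizes concerns methods whose nodes are product sets, so it does not cover cutting planes in the joint strategy space as in [7, 8]. We have not tried to minimize the number 36, and the smallest dimension in which exhaustive pruning is intractable remains open.

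## A Proof of Lemma 3.2

By [6], every language in EXPTIME is accepted by an alternating Turing machine in polynomial space. We encode its configurations for the input $\sigma$ by $k$ bits, with $k$ polynomial in $|\sigma|$, and assume that each non-halting configuration has two, possibly equal, successors. Call a configuration *winning* if it is the root of a finite accepting computation tree. A smallest such tree repeats no configuration along a path, so its depth is less than $2^k$. We have $\sigma\in\mathcal L$ if and only if the initial configuration $c_0$ is winning.

An *item* is a pair $(c,\tau)$ of a $k$-bit string and a time $\tau\in[2^k]$. Put $\iota=(c_0,0)$. We admit the following *rules*, the last two only for $\tau+1<2^k$:

- $(c,\tau)\leftarrow(\iota,\iota)$ if $c$ is halting and accepting,
- $(c,\tau)\leftarrow((c',\tau+1),(c'',\tau+1))$ if $c$ is universal with successors $c',c''$,
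- $(c,\tau)\leftarrow((c',\tau+1),(c',\tau+1))$ if $c$ is existential and $c'$ is one of its successors.

A non-empty set $I$ of items is *closed* if each element is the left-hand side of a rule whose right-hand items lie in $I$.

If $c_0$ is winning, the nodes of a smallest accepting tree, paired with their depths, form a closed set. Conversely, let $I$ be closed. Downward induction on $\tau$ shows that all configurations in $I$ are winning. An item of $I$ with maximal time must use the first rule, so $\iota\in I$ and $c_0$ is winning. Hence a closed set exists if and only if $\sigma\in\mathcal L$.

Let $\ell=4k+1$. For items $a,b$ let $\langle a,b\rangle\in[2^{4k}]$ be their concatenation. We let the number $2\langle a,b\rangle$ represent $a$, and $2\langle a,b\rangle+1$ represent $b$. Define $(u,v)\in E$ to mean that $v=2\langle a,b\rangle$ and that there is a rule whose left-hand side is represented by $u$ and whose right-hand side is $(a,b)$. A circuit for $E$ is computable in polynomial time. The numbers which represent elements of a closed set form a self-supporting set, and the items represented by a self-supporting set form a closed set. □

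## B Proof of Lemma 3.3

The encoding of subset sums by one quadratic congruence is that of Manders and Adleman [16]. We add free parameters and the padding needed for statement (ii).

Write the circuit with NAND gates and introduce a binary variable for each input and gate. The relation $\epsilon_3=\mathrm{NAND}(\epsilon_1,\epsilon_2)$ holds if and only if $\epsilon_1+\epsilon_2+2\epsilon_3+\epsilon_4=3$ for a further binary variable $\epsilon_4$. One more equation sets the output to one, and four equations express $w_1,\dots,w_4\in[\beta]$ by their input bits. Both sides of each equation always lie in $[\beta]$. Multiplying the equations by $1,\beta,\beta^2,\dots$ and adding them therefore gives an equivalent single equation

$$\sum_{i=1}^m c_i\epsilon_i=c_0+w_1+\beta w_2+\beta^2w_3+\beta^3w_4.\tag{8}$$

For $(w_1,\dots,w_4)\in[\beta]^4$ it has a solution $\epsilon\in\{0,1\}^m$ if and only if this point lies in $F$. Both sides of (8) always lie in $[P]$ for a power of two $P$ of polynomial length. Among the $m$ variables we include $\log_2\Lambda$ dummy variables with $c_i=0$. They receive the weights $f_i=1,2,4,\dots,\Lambda/2$, and all other variables receive $f_i=0$.

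Let $\pi_1,\dots,\pi_m$ be the first $m$ odd primes, and let $e$ be minimal with $3^e\ge2mP\Lambda^2$. Put $J=\prod_i\pi_i^e$, $J_i=J/\pi_i^e$ and $D=J/\Lambda$. As $J_i$ is odd, the interval $(f_iD/J_i,\ f_iD/J_i+2P]$ contains two integers $k_i$ with $k_iJ_i\equiv c_i\pmod P$. They differ by $P$, so we can choose one which is not divisible by $\pi_i$. The numbers $\vartheta_i=k_iJ_i$ satisfy

$$0<\vartheta_i-f_iD\le2PJ_i\le D/(m\Lambda).\tag{9}$$

Hence $H=\sum_i\vartheta_i\le(\Lambda-1+1/\Lambda)D<J$. Moreover, no $\pi_i$ divides $H$.

We claim that an integer $y\in\{0,\dots,H\}$ satisfies $J\mid y(H-y)$ if and only if $y=\sum_i\epsilon_i\vartheta_i$ for some $\epsilon\in\{0,1\}^m$. For such a sum, $\pi_i^e$ divides $y$ if $\epsilon_i=0$, and it divides $H-y$ if $\epsilon_i=1$. Conversely, let $J\mid y(H-y)$. Since $\pi_i$ cannot divide both factors, $\pi_i^e$ divides one of them. Thus $y\equiv\epsilon_iH\equiv\epsilon_i\vartheta_i\pmod{\pi_i^e}$ for some $\epsilon_i\in\{0,1\}$. It follows that $y\equiv\sum_i\epsilon_i\vartheta_i\pmod J$, and both sides lie in $[J]$. This proves the claim.

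Now define $\Gamma=[\beta]^4\times[J]^2$ and

$$h(w)=c_0+w_1+\beta w_2+\beta^2w_3+\beta^3w_4+Pw_5,\qquad \bar h(w)=Hh(w)-Jw_6.$$

All data are computable in polynomial time, and (iii) is clear. The equation $q(w)=0$ reads $h(H-h)=Jw_6$. If it holds for $w\in\Gamma$, then $0\le h\le H$, and the claim gives $h=\sum_i\epsilon_i\vartheta_i$. Reduction modulo $P$ yields (8), so $(w_1,\dots,w_4)\in F$.

Conversely, take an element of $F$ and $f\in[\Lambda]$. Choose a solution $\epsilon$ of (8) whose dummy variables satisfy $\sum_if_i\epsilon_i=f$, and put $y=\sum_i\epsilon_i\vartheta_i$. Then $w_5=\lfloor y/P\rfloor$ and $w_6=y(H-y)/J$ lie in $[J]$, and they give $h(w)=y$ and $q(w)=0$. By (9) we also have $|y/D-f|\le1/\Lambda$. This proves (i) and (ii). □
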